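# Maximum Entropy on the Mean Matches the Bayes Posterior for Every Operator and Every Log-Concave Prior

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the reconstruction of a measure from noisy generalized moments when the operator is known only through an $L^2$ approximation. Maximum entropy on the mean puts a prior on $n$ weights and replaces Bayesian conditioning by an entropic projection. We bound the error of this substitution for every log-concave prior, every operator, all feasible data and every $n$. Under $k$ moment constraints, the total variation distances between the $n$ posterior marginals and exponential tilts of the prior sum to $O(k)$. For bounded priors, the Bayes and maximum entropy estimates differ by $O(\sqrt{k/n})$. Both orders are optimal, and the constants do not depend on the operator. With noisy data, $k$ may be replaced by an effective dimension, which is finite even for infinitely many moments.

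## 1 Introduction

Many inverse problems ask for a measure $\mu_X$ given an observation
$$y^{obs}=\int_{\mathcal X}\Phi(x)\,d\mu_X(x)+\varepsilon .$$
Maximum entropy on the mean (Dacunha-Castelle and Gamboa, 1990; Gamboa and Gassiat, 1997) models $\mu_X$ by $L_n=\frac1n\sum_iZ_i\delta_{X_i}$, where the weights $Z_i$ are independent with law $\nu_Z$. A Bayesian would condition on the moments of $L_n$ falling in a convex set $K_Y$ around $y^{obs}$. The method instead imposes this constraint in expectation and minimizes the relative entropy, which turns an $n$-dimensional integration into a convex program. Loubes and Pelletier (2008) and Loubes and Rochet (2009) studied the resulting approximate maximum entropy on the mean (AMEM) estimate when $\Phi$ is replaced by an approximation $\Phi_m$. In the second paper the approximation holds in $L^2$ only.

The justification of the method is that it agrees with conditioning in the limit (Gamboa and Gassiat, 1997; see also Rochet, 2012). This comes from a large deviation principle for a fixed finite family of continuous moment functions, and it gives no rate. It does not cover an operator controlled only in $L^2$, a number of moments growing with $n$, or a vanishing noise level. Ill-posed problems present all three features.

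We prove a non-asymptotic equivalence that allows all three. The prior is log-concave, which includes the uniform, exponential and Gaussian laws, and the operator is arbitrary. Theorem 1 attaches a score $\ell_i\ge0$ to each point $X_i$, with $\sum_i\ell_i$ at most the number of moments. On any set $S$ of points, the posterior is a product law of maximum entropy form, up to an error $O(\sum_{i\in S}\ell_i)$ in total variation. With noisy data, the total score is controlled by how well $\Phi_m$ can be approximated in $L^2$ by maps of low rank. Theorem 2 deduces the optimal bound on the distance between the AMEM and Bayes estimates, and Theorem 3 gives a faster rate for exact, well-spread moments.

Results of this kind are known as conditional limit theorems, or as equivalence of ensembles. For one constraint with equal coefficients, Diaconis and Freedman (1988) obtained the sharp error $|S|/n$. Dembo and Zeitouni (1996) treated constraints of fixed dimension. The entropy inequality of Csiszár (1984) is general, but it controls a sum of *squared* distances, requires a lower bound on the probability of the constraint, and is void for exact data.

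For uniform laws on polytopes, the maximum entropy approximation was developed by Barvinok and Hartigan (2010). Barvinok and Rudelson (2021) proved a volume estimate valid for every matrix. Exponential limits for the marginals were found by Chatterjee, Diaconis and Sly (2010) for doubly stochastic matrices, and by Gamboa and Venker (2025) under regularity conditions on the constraints. Lacker, Mukherjee and Yeung (2022) approximate smooth, strongly log-concave laws by products, and by tilts when the reference law is Gaussian. Arnese and Lacker (2026) study the approximate independence of typical marginals. We know of no earlier bound that identifies the marginals with a summed error of order $k$ for arbitrary constraints.

Section 2 defines the two estimates. Section 3 contains the theorems, their proofs and two applications. The lemmas on which they rest are proved in Section 4.

## 2 Notation and definitions

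### 2.1 Problem position

The maps $\Phi$ and $\Phi_m$ take values in a separable Hilbert space $\mathbb H$, for instance $\mathbb R^k$. The set $K_Y\subset\mathbb H$ is closed and convex. The points $X_1,\dots,X_n$ are arbitrary until Section 3.3. Put
$$Az=\frac1n\sum_{i=1}^nz_i\Phi_m(X_i),\qquad \mathcal C=\{z\in\mathbb R^n: Az\in K_Y\}.$$
The space $(\ker A)^\perp$ consists of the vectors $(\langle v,\Phi_m(X_i)\rangle)_{i\le n}$ with $v\in\mathbb H$.

The prior $\nu_Z$ has a log-concave density $f$, and $J$ is the interior of its support. We write $\Lambda$ and $\Lambda^*$ for its log-Laplace and Cramér transforms. The domain of $\Lambda$ is an open interval, which $\Lambda'$ maps bijectively onto $J$. For $t$ in this domain, the tilt
$$\nu_t(dz)=e^{tz-\Lambda(t)}\nu_Z(dz)$$
has mean $\Lambda'(t)$ and variance $\sigma(t)^2=\Lambda''(t)$.

The norm $\|\cdot\|_{VT}$ is the total mass of the absolute value of a measure, and $H(\cdot|\cdot)$ is the relative entropy. For a law $\rho$ on $\mathbb R^n$, $\rho_S$ is its marginal on the coordinates in $S$. Unless stated otherwise, $c$ and $C$ are positive universal constants.

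### 2.2 The AMEM estimate and the Bayes estimate

Suppose that $\mathcal C$ meets $J^n$. Then $\sum_i\Lambda^*(z_i)$ has a unique minimizer $\hat z$ on $\mathcal C$, and $\hat z\in J^n$. Write $\hat z_i=\Lambda'(\hat\theta_i)$ and $\hat\sigma_i=\sigma(\hat\theta_i)$, and let $\hat f_i$ be the density of $\nu_{\hat\theta_i}$. Optimality means that
$$\langle\hat\theta,z-\hat z\rangle\ge0\quad\text{for all }z\in\mathcal C.\tag{1}$$
In particular $\hat\theta\in(\ker A)^\perp$. The I-projection of $\nu_Z^{\otimes n}$ on the laws with mean in $\mathcal C$ is $\nu^\star=\bigotimes_i\nu_{\hat\theta_i}$.

The posterior $\pi$ is the law of $Z\sim\nu_Z^{\otimes n}$ given $AZ\in K_Y$. Precisely, its density with respect to Lebesgue measure on the affine hull of $\mathcal C$ is proportional to $\mathbf 1_{\mathcal C}(z)\prod_if(z_i)$. This definition includes exact data. With $\bar z$ the mean of $\pi$, the AMEM and Bayes estimates are
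$$\hat\mu_{m,n}=\frac1n\sum_{i=1}^n\hat z_i\delta_{X_i},\qquad\bar\mu_{m,n}=\frac1n\sum_{i=1}^n\bar z_i\delta_{X_i}.$$

## 3 Equivalence of the AMEM and Bayes estimates

### 3.1 Main results

**Assumption 1.** The prior $\nu_Z$ has a log-concave density.

**Assumption 2.** The problem is feasible: $\mathcal C\cap J^n\neq\emptyset$.

**Assumption 3.** $\Lambda''\le\bar\sigma^2$ for some $\bar\sigma<\infty$. This holds whenever $J$ is bounded.

**Assumption 4.** $K_Y$ is the ball of center $y^{obs}$ and radius $\eta$, and some $z^0\in J^n$ satisfies
$$\|Az^0-y^{obs}\|\le\eta_0<\eta,\qquad\frac1n\sum_i\Lambda^*(z_i^0)\le M.$$

Under Assumptions 1 and 2 we set $D=\operatorname{rank}A$. When all four hold, $D$ may be lowered as follows. Let
$$\delta_r^2=\min_P\frac1n\sum_{i=1}^n\|\Phi_m(X_i)-P\Phi_m(X_i)\|^2,$$
where $P$ ranges over the orthogonal projections of $\mathbb H$ of rank at most $r$. Put $c_Z=\log(6\bar\sigma\|f\|_\infty)$. The *effective dimension* is
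$$D=\min\left\{\operatorname{rank}A,\ \min_{r\ge0}\Big(r+1+\frac{(M+c_Z)\,\bar\sigma^2\,\delta_r^2}{\eta^2-\eta_0^2}\Big)\right\}.\tag{2}$$

**Theorem 1 (Maximum entropy form of the posterior).** *Suppose that Assumptions 1 and 2 hold, and let $C_0=11000$. There exist $v\in\mathbb H$ and $\ell_1,\dots,\ell_n\ge0$ with*
$$\sum_i\ell_i\le\min(\operatorname{rank}A,\,24D)$$
*and the following property. Put $\theta_i=\langle v,\Phi_m(X_i)\rangle$ and $\ell_S=\sum_{i\in S}\ell_i$. Whenever $C_0\ell_S<1$, the $\theta_i$, $i\in S$, belong to the domain of $\Lambda$, and, as measures,*
$$\pi_S\le(1+C_0\ell_S)\bigotimes_{i\in S}\nu_{\theta_i}.\tag{3}$$
*In particular, if $J$ has finite length $|J|$, then*
$$\sum_{i=1}^n\|\pi_i-\nu_{\theta_i}\|_{VT}\le CD,\qquad\Big\|\bar\mu_{m,n}-\frac1n\sum_{i=1}^n\Lambda'(\langle v,\Phi_m(X_i)\rangle)\delta_{X_i}\Big\|_{VT}\le C|J|\frac Dn.\tag{4}$$

Let $\omega(x)=x^2/(1+x)$, a convex increasing function on $[0,\infty)$.

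**Theorem 2 (Distance to the AMEM estimate).** *Suppose that Assumptions 1 and 2 hold. There exist $w_1,\dots,w_n\ge0$ with $\sum_iw_i\le CD$ such that, for all $S$ and all $i$,*
$$\|\pi_S-\nu^\star_S\|_{VT}^2\le\sum_{j\in S}w_j,\qquad\omega\Big(\frac{|\bar z_i-\hat z_i|}{\hat\sigma_i}\Big)\le w_i.\tag{5}$$
*If Assumption 3 also holds, then*
$$\|\bar\mu_{m,n}-\hat\mu_{m,n}\|_{VT}\le C\bar\sigma\sqrt{D/n}.\tag{6}$$

**Remark 1.** The dependence on the rank is optimal in both theorems.

For Theorem 1, take a standard Gaussian prior, exact data and any $A$. Let $h_i$ be the diagonal entries of the orthogonal projection on $(\ker A)^\perp$. Then $\pi_i$ is Gaussian with variance $1-h_i$, so it is at distance at least $ch_i$ from every tilt of the prior. Moreover $\sum_ih_i=\operatorname{rank}A$.

For Theorem 2, take the uniform prior on $[0,1]$. Split $n$ distinct points into $k$ equal groups, and require the average weight in each group to be at least $1/2$. Then $\hat z_i=1/2$, while $\bar z_i-1/2$ is the mean absolute deviation of a group average under the prior. By (F2) in Section 4, it is at least $\frac1{14}\sqrt{k/n}$. So (6) is sharp, and the vector $v$ of Theorem 1 cannot in general be taken to be the AMEM multiplier.

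**Remark 2.** Assumption 1 cannot simply be dropped. Take a symmetric Bernoulli prior and one exact moment, with rationally independent coefficients close to $1$. If the data come from a binary vector with $n/2$ ones, the posterior is the point mass at that vector, whereas every $\hat z_i$ is close to $1/2$.

*Proof of Theorem 1.* We first soften the constraint. For $\alpha>0$, let
$$G(z)=\frac{\operatorname{dist}(z,\mathcal C)^2}{2\alpha},\qquad\pi^\alpha\propto e^{-G}\nu_Z^{\otimes n}.$$
For $Z\sim\pi^\alpha$, define
$$\bar z^\alpha=\mathbb EZ,\qquad\theta^\alpha=-\mathbb E\nabla G(Z),\qquad\ell_i^\alpha=\operatorname{Cov}(Z_i,\partial_iG(Z)).\tag{7}$$
Since $G$ is invariant under translation by $\ker A$, we have $\theta^\alpha\in(\ker A)^\perp$. By Lemmas 2 and 5, along some sequence $\alpha\to0$, the vector $\ell^\alpha$ converges to a nonnegative vector $\ell$ whose sum obeys the stated bound. By Lemma 4, (3) holds for $(\pi^\alpha,\theta^\alpha,\ell^\alpha)$.

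Let $I=\{i:C_0\ell_i<1\}$. For $i\in I$ and small $\alpha$, we have $\pi_i^\alpha\le2\nu_{\theta_i^\alpha}$. By Lemma 2, $\pi_i^\alpha$ converges weakly to $\pi_i$, which is carried by $J$. On the other hand, the $\nu_t$-mass of any compact subset of $J$ tends to $0$ as $t$ approaches an end of the domain of $\Lambda$. Hence $\theta_i^\alpha$ stays in a compact subset of that domain.

Along a further subsequence, $(\theta_i^\alpha)_{i\in I}$ converges. The vectors $(\langle v,\Phi_m(X_i)\rangle)_{i\in I}$ form a linear subspace of $\mathbb R^I$, so the limit has this form. Passing to the limit against bounded continuous nonnegative functions gives (3).

If $J$ is bounded, (3) implies $\|\pi_i-\nu_{\theta_i}\|_{VT}\le2C_0\ell_i$ for $i\in I$, and this inequality is trivial for $i\notin I$. Summing gives (4). ∎

*Proof of Theorem 2.* We work with $\pi^\alpha$ and omit the superscript. Put
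$$\Gamma_i=(\theta_i-\hat\theta_i)(\bar z_i-\hat z_i),\qquad x_i=|\bar z_i-\hat z_i|/\hat\sigma_i.$$
Since $\hat z$ minimizes the convex function $G$,
$$0\le\mathbb E\langle\nabla G(Z),Z-\hat z\rangle=\sum_i\ell_i-\langle\theta,\bar z-\hat z\rangle.$$
As $\alpha\to0$, the mean of $\pi^\alpha$ tends to a point of $\mathcal C$. Together with (1), this gives
$$\sum_i\Gamma_i\le\sum_i\ell_i+o(1).\tag{8}$$
Call $i$ *light* if $C_0\ell_i\le1/16$, and *heavy* otherwise. There are at most $16C_0\sum_i\ell_i$ heavy indices.

*Heavy indices.* By Lemma 2, $\pi_i$ has density proportional to $e^{-W}\hat f_i$, with $W$ convex and $\mathbb E[W'(Z_i)(Z_i-\hat z_i)]=\ell_i-\Gamma_i$. Lemma 1 and (F2) give
$$\Gamma_i\ge-1+\log\frac{\hat f_i(\hat z_i)}{\hat f_i(\bar z_i)}\ge cx_i-C.\tag{9}$$

*Light indices.* Put
$$\Delta_i=(\theta_i-\hat\theta_i)(\Lambda'(\theta_i)-\hat z_i)=H(\nu_{\theta_i}|\nu_{\hat\theta_i})+H(\nu_{\hat\theta_i}|\nu_{\theta_i}),$$
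and let
$$a=\sigma(\theta_i)|\theta_i-\hat\theta_i|,\qquad b=|\Lambda'(\theta_i)-\hat z_i|/\hat\sigma_i,\qquad s=\sqrt{C_0\ell_i}\le1/4.$$
By (F3), $1/\sigma(t)$ is $1$-Lipschitz in $t$, and $\sigma(t)$ is $1$-Lipschitz as a function of $\Lambda'(t)$. Integrating $d\Lambda'=\sigma^2dt$ with each of these bounds yields
$$\Delta_i\ge\omega(a),\qquad\Delta_i\ge\omega(b),\qquad\sigma(\theta_i)\le(1+b)\hat\sigma_i.$$
By Lemma 4, the $\chi^2$ divergence of $\pi_i$ from $\nu_{\theta_i}$ is at most $s^2$. Hence $|\bar z_i-\Lambda'(\theta_i)|\le s\,\sigma(\theta_i)$. Considering the cases $a\le1$ and $a\ge1$ shows that $as\le\omega(a)/2+s^2$. Also $x_i\le b+s(1+b)\le3\max(b,s)$. Therefore
$$\Gamma_i\ge\Delta_i-as\ge\tfrac12\Delta_i-C_0\ell_i,\qquad\omega(x_i)\le9(\Delta_i+C_0\ell_i).\tag{10}$$

Set $w_i=9(\Delta_i+C_0\ell_i)$ for light indices and $w_i=4+x_i$ for heavy ones. Then $\omega(x_i)\le w_i$, and (8)–(10) give $\sum_iw_i\le C\sum_i\ell_i+o(1)$.

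If $S$ contains a heavy index, or if $C_0\ell_S\ge1$, then $\sum_Sw_j\ge4$ and the first inequality in (5) is trivial. Otherwise Lemma 4 and Pinsker's inequality give
$$\|\pi_S-\nu_S^\star\|_{VT}^2\le8(C_0\ell_S)^2+4\sum_{j\in S}\Delta_j\le\sum_{j\in S}w_j.$$
Let $\alpha\to0$ along a sequence for which $w$ converges. Lemmas 2 and 5 and the weak lower semicontinuity of $\|\cdot\|_{VT}$ prove (5).

Finally, Jensen's inequality gives $\omega(\frac1n\sum_ix_i)\le CD/n$. Since $D\le n$, this implies (6). ∎

### 3.2 A faster rate for exact moments

For exact data, the square root in (6) disappears when the moment functions are well spread over the points. The numbers $h_i$ are those of Remark 1.

**Theorem 3.** *Suppose that Assumptions 1 and 2 hold, that $J=(0,1)$, that $K_Y=\{y^{obs}\}$, and that $\frac1n\sum_i\Lambda^*(\hat z_i)\le M$. Suppose also that, for some $\gamma>0$,*
$$\frac1n\sum_i|u_i|\ge\gamma\Big(\frac1n\sum_iu_i^2\Big)^{1/2}\quad\text{for all }u\in(\ker A)^\perp.\tag{11}$$
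*Then*
$$\sum_i(\bar z_i-\hat z_i)^2\le C_1\sum_ih_i^2,$$
*where $C_1$ depends only on $\gamma$, $M$ and $\|f\|_\infty$.*

If $A$ has rank $k$ and $\max_ih_i=O(k/n)$, this gives $\|\bar\mu_{m,n}-\hat\mu_{m,n}\|_{VT}=O(k/n)$, with no restriction on the growth of $k$.

*Proof.* Let $k=\operatorname{rank}A$ and $\beta=\gamma^2/16$. If $k=0$, the two estimates coincide. If $k\ge1$ and either $k>\beta n$ or $\beta n<2$, then $\sum_ih_i^2\ge k^2/n\ge\beta^2n/4$ and the claim is trivial. So assume $1\le k\le\beta n$ and $\beta n\ge2$.

We integrate by parts along $\mathcal C$, in the spirit of Ball, Barthe and Naor (2003). Let $Q$ be a $k\times n$ matrix whose rows form an orthonormal basis of $(\ker A)^\perp$. Its columns $q_i$ satisfy $\|q_i\|^2=h_i$. Define the Stein kernels
$$\tau_i(t)=\frac1{\hat f_i(t)}\int_t^1(s-\hat z_i)\hat f_i(s)\,ds,\qquad T(z)=\operatorname{diag}(\tau_i(z_i)),$$
and let $\lambda(z)$ be the smallest eigenvalue of $QTQ^\top$. By Lemma 6, $0<\tau_i\le1$, $|\tau_i'|\le2$, and $\mathbb E_\pi\lambda^{-3/2}$ is bounded in terms of $\gamma$, $M$ and $\|f\|_\infty$.

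For a unit vector $u\in\mathbb R^n$, set
$$\xi(z)=u-Q^\top(QTQ^\top)^{-1}QTu,\qquad\tilde h_i(z)=\tau_i\,q_i^\top(QTQ^\top)^{-1}q_i\le h_i/\lambda.$$
The vector $T^{1/2}(u-\xi)$ is an orthogonal projection of $T^{1/2}u$. Hence $\lambda\|u-\xi\|^2\le1$, and $\|\xi\|\le2\lambda^{-1/2}$. Differentiating the identity $QT\xi=0$ gives $\tau_i\partial_i\xi_i=-\tilde h_i\tau_i'\xi_i$.

Let $\hat F=\prod_i\hat f_i$. Since $\hat\theta\perp\ker A$, the law $\pi$ is the normalized restriction of $\hat F$ to $\mathcal C$. The locally Lipschitz field $\hat FT\xi$ on $(0,1)^n$ takes values in $\ker A$. Its divergence along $\mathcal C$ therefore equals its full divergence, which is
$$-\hat F\Big(\langle\xi,z-\hat z\rangle+\sum_i\tilde h_i\tau_i'\xi_i\Big).$$
This holds almost everywhere on $\mathcal C$. Indeed, each $\hat f_i$ is differentiable outside a countable set, and by (11) no coordinate is constant on $\mathcal C$.

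The divergence integrates to zero. To see this, multiply the field by $\prod_i\chi(z_i)$, where $\chi$ is $1/s$-Lipschitz, vanishes within distance $s$ of $\{0,1\}$, and equals $1$ beyond distance $2s$. By Lemma 6, $|\tau_i\chi'|\le4$, so the extra term tends to $0$ with $s$ by dominated convergence.

On $\mathcal C$ we have $\langle\xi,z-\hat z\rangle=\langle u,z-\hat z\rangle$. We obtain the exact formula
$$\langle u,\bar z-\hat z\rangle=-\mathbb E_\pi\sum_i\tilde h_i\tau_i'\xi_i.$$
Its right side is at most $4(\sum_ih_i^2)^{1/2}\,\mathbb E_\pi\lambda^{-3/2}$, which proves the theorem. ∎

### 3.3 Application to approximated operators

Let the $X_i$ now be independent with law $P_X$. Let $\Phi\in L^2(P_X;\mathbb H)$, and let the $\Phi_m$ be deterministic with $\|\Phi_m-\Phi\|_{L^2}=O(\varphi_m^{-1})$, where $\varphi_m\to\infty$. We show that the Bayes estimate attains the rate given by Loubes and Rochet (2009) for the AMEM estimate, even with infinitely many moments. A discrete measure cannot approach a diffuse one in total variation, so we compare it with the discretized solution.

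**Corollary 1.** *Suppose that Assumption 1 holds with $J$ bounded, and that $K_Y$ is the ball of center $y^{obs}$ and radius $\eta$. Suppose that some $g_0$ satisfies*
$$\int\Lambda^*(g_0)\,dP_X<\infty,\qquad\Big\|\int g_0\Phi\,dP_X-y^{obs}\Big\|<\eta.$$
*Let $g^*$ minimize $\int\Lambda^*(g)\,dP_X$ subject to $\int g\Phi\,dP_X\in K_Y$. Then, as $m,n\to\infty$,*
$$\Big\|\bar\mu_{m,n}-\frac1n\sum_ig^*(X_i)\delta_{X_i}\Big\|_{VT}=O_P(\varphi_m^{-1})+O_P(n^{-1/2}),$$
*and the same holds for $\hat\mu_{m,n}$.*

*Proof.* With probability tending to one, Assumption 4 holds for $z_i^0=g_0(X_i)$ and fixed $\eta_0$ and $M$. Taking $r=0$ in (2) gives $D=O_P(1)$. By (6), it suffices to treat $\hat\mu_{m,n}$.

By Fenchel's inequality at $g_0$, the dual function
$$v\mapsto\int\Lambda(\langle v,\Phi\rangle)\,dP_X-\langle v,y^{obs}\rangle+\eta\|v\|$$
is coercive. At a minimizer $v^*$ we have $g^*=\Lambda'(\langle v^*,\Phi\rangle)$. Moreover, the residual $R^*=\int g^*\Phi\,dP_X-y^{obs}$ is such that $-R^*$ is a subgradient of $\eta\|\cdot\|$ at $v^*$. In particular $v^*=-t^*R^*$, with $t^*=\|v^*\|/\eta$. The discretized problem likewise has $\hat v=-\hat t\hat R$, where $\hat R=A\hat z-y^{obs}$ and $\|\hat v\|\le M/(\eta-\eta_0)$.

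Put
$$\tilde z_i=\Lambda'(\langle v^*,\Phi_m(X_i)\rangle),\qquad e=A\tilde z-y^{obs}-R^*,\qquad N^2=\frac1n\sum_i(\hat z_i-\tilde z_i)^2.$$
Since $\Lambda'$ is bounded and Lipschitz, both $\|e\|$ and $\frac1n\sum_i|\tilde z_i-g^*(X_i)|$ are $O_P(\varphi_m^{-1}+n^{-1/2})$. It remains to bound $N$.

If $\|R^*\|<\eta$, then $v^*=0$ and $\hat z=\tilde z$ with probability tending to one. So suppose $\|R^*\|=\eta$. The monotonicity of subgradients gives
$$N^2\le\bar\sigma^2\langle\hat v-v^*,\hat R-R^*-e\rangle\le\bar\sigma^2\|\hat v-v^*\|\,\|e\|.\tag{12}$$
We also have
$$\hat v-v^*=-\hat t(\hat R-R^*)-(\hat t-t^*)R^*,\qquad\|\hat R-R^*\|\le O_P(1)N+\|e\|.\tag{13}$$
The function $\langle R^*,\Phi\rangle$ is not almost surely zero, because $\int(g^*-g_0)\langle R^*,\Phi\rangle\,dP_X>0$. Fix a large $L$ and let $I=\{i:\|\Phi_m(X_i)\|\le L\}$. With probability tending to one, $\frac1n\sum_{i\in I}\langle R^*,\Phi_m(X_i)\rangle^2$ exceeds a positive constant. Since $\Lambda''$ is bounded below on compact sets,
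$$\frac1n\sum_{i\in I}\langle\hat v-v^*,\Phi_m(X_i)\rangle^2\le O_P(1)N^2.$$
By (13), first $|\hat t-t^*|$ and then $\|\hat v-v^*\|$ are at most $O_P(1)(N+\|e\|)$. Now (12) gives $N\le O_P(1)\|e\|$. ∎

### 3.4 Application to deconvolution type problems

Keep the setting of Section 3.3, but let $\eta\to0$. Suppose that $\mu_X=g_0P_X$, that $\|\varepsilon\|\le\eta/3$, and that $\varphi_m^{-1}+n^{-1/2}=o(\eta)$. Then Assumption 4 holds with $\eta_0=\eta/2$, with probability tending to one.

Let $s_1\ge s_2\ge\dots$ be the singular values of $g\mapsto\int g\Phi\,dP_X$ on $L^2(P_X)$. Projecting on the first $r$ singular vectors gives
$$\mathbb E\,\delta_r^2\le2\sum_{j>r}s_j^2+2\|\Phi_m-\Phi\|_{L^2}^2.$$
If $s_j=O(j^{-a})$ with $a>1/2$, as for an ordinary smooth convolution kernel on the circle, then $D=O_P(\eta^{-1/a})$. If the $s_j$ decay exponentially, then $D=O_P(\log(1/\eta))$. Neither bound depends on the number of recorded moments.

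Theorem 2 also describes the posterior uncertainty. For a uniformly chosen set $S$ of $s$ points, the average of $\|\pi_S-\nu_S^\star\|_{VT}^2$ is at most $CsD/n$. Thus, for most sets of $o(n/D)$ points, credible regions computed from the product law $\nu^\star$ have asymptotically the correct posterior probability.

## 4 Technical Lemmas

We use the following known facts.

**(F1)** Marginals of log-concave functions are log-concave, by the Prékopa–Leindler inequality (Prékopa, 1973). Log-concave densities have exponential tails and finite entropy.

**(F2)** A density $p$ on $\mathbb R$ with mean $a$ and variance $\sigma^2$ satisfies $\|p\|_\infty\ge1/(\sqrt{12}\,\sigma)$. If $p$ is log-concave, then
$$\|p\|_\infty\le1/\sigma,\qquad p(a)\ge1/(8\sigma),\qquad p(t)\le C\sigma^{-1}e^{-c|t-a|/\sigma}$$
(see Lovász and Vempala, 2007, Section 5). The first of these three bounds implies that the mean absolute deviation is at least $\sigma/4$.

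**(F3)** The third central moment of a log-concave law on $\mathbb R$ is at most $2\sigma^3$ in absolute value (Bubeck and Eldan, 2019). Thus $|\Lambda'''|\le2(\Lambda'')^{3/2}$.

**(F4)** If $\nu$ is a product of log-concave laws on $\mathbb R$ of variance one, and $h$ is locally Lipschitz, then
$$\inf_{a\in\mathbb R}\int|h-a|\,d\nu\le6\sqrt2\int\|\nabla h\|\,d\nu.$$
Indeed, each factor has Cheeger constant at least $1/\sqrt3$ (Bobkov, 1999), and taking products loses at most a factor $2\sqrt6$ (Bobkov and Houdré, 1997).

**(F5)** Let $Q$ be a $d\times n$ matrix with orthonormal rows. By the Cauchy–Binet formula, some set $B$ of $d$ columns has $|\det Q_B|\ge2^{-n/2}$. Solving for the coordinates in $B$ gives, for all $x$ and all functions $g_i\ge0$,
$$\int_{\{Qz=x\}}\prod_ig_i(z_i)\le2^{n/2}\prod_{i\in B}\sup g_i\prod_{i\notin B}\int g_i.$$

For $W=0$, the first lemma reduces to classical bounds on log-concave densities (see Fradelizi, 1997).

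**Lemma 1.** *Let $Y\in\mathbb R^d$ have density $p\propto e^{-W}g$, where $g$ is log-concave and $W$ is convex and $C^1$. Suppose that $(1+\|Y\|)\|\nabla W(Y)\|$ is integrable. If $g(x)>0$, then*
$$\mathbb E\langle\nabla W(Y),Y-x\rangle\le d+\mathbb E\log g(Y)-\log g(x)\le d+\log\frac{g(\mathbb EY)}{g(x)}.$$

*Proof.* Let $Y_t=(1-t)Y+tx$. A change of variables gives $\mathbb E[p(Y_t)/p(Y)]\le(1-t)^{-d}$. By Jensen's inequality and the log-concavity of $g$,
$$\mathbb E[W(Y)-W(Y_t)]+t\big(\log g(x)-\mathbb E\log g(Y)\big)\le-d\log(1-t).$$
Divide by $t$ and let $t\downarrow0$, using monotone convergence. The second inequality is Jensen's. ∎

**Lemma 2.** *With the notation (7):*

1. *As $\alpha\to0$, $\pi^\alpha\to\pi$ weakly and $\bar z^\alpha\to\bar z$.*
2. *For every $S$, $\pi_S^\alpha\propto e^{-W_S}\nu_Z^{\otimes S}$, where $W_S$ is convex and $C^1$, and $\partial_iW_S(Z_S)=\mathbb E[\partial_iG(Z)\mid Z_S]$ for $i\in S$.*
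3. *$\ell_i^\alpha\ge0$ and $\sum_i\ell_i^\alpha\le\operatorname{rank}A$.*

*Proof.* 1. Write $z=x+\sqrt\alpha\,t$, with $x$ in the affine hull of $\mathcal C$ and $t$ orthogonal to it. Then
$$G(z)=\frac{\operatorname{dist}(x,\mathcal C)^2}{2\alpha}+\frac{\|t\|^2}2.$$
The affine hull meets $J^n$, so the prior density is continuous at almost every such $x$. Dominated convergence applies by (F1).

2. Define $e^{-W_S}$ by integrating $e^{-G}$ against the prior in the coordinates outside $S$. Convexity follows from (F1). We may differentiate under the integral because $e^{-G}$ has a bounded continuous gradient. All moments of $\nabla W_S(Z_S)$ are finite, since $\nabla G$ grows at most linearly.

3. We have $\ell_i^\alpha=\operatorname{Cov}(Z_i,W_{\{i\}}'(Z_i))\ge0$, because $W'_{\{i\}}$ is nondecreasing. The projection $Y$ of $Z$ on $(\ker A)^\perp$ has density proportional to $e^{-G}g$, where $g$ is its prior density. Apply Lemma 1 with $x=\mathbb EY$. ∎

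**Lemma 3.** *Let $p=e^{-u}g$ be a probability density on $\mathbb R$, with $g$ log-concave and $u$ of class $C^1$. Then*
$$\|p\|_\infty\le\frac{\|g\|_\infty}{\int g}+\int|u'|\,p,$$
*where the first term is read as $0$ if $\int g=\infty$.*

*Proof.* Suppose first that $\int g=1$, and put $h=e^{-u}$. For $s\ge x$ and $t\ge0$, log-concavity gives $g(x)g(s+t)\le g(s)g(x+t)$. Integrating in $t$ gives $g(x)\int_s^\infty g\le g(s)$. Similarly $g(x)\int_{-\infty}^sg\le g(s)$ for $s\le x$. By Fubini's theorem,
$$p(x)-g(x)=g(x)\int(h(x)-h(t))g(t)\,dt\le\int|h'(s)|g(s)\,ds=\int|u'|\,p.$$
Any integrable $g$ reduces to this case by scaling. If $\int g=\infty$, apply the pointwise inequality to $p$ conditioned on $[-R,R]$ and let $R\to\infty$. ∎

The next lemma is the core of the argument. Its constant does not depend on the size of $S$.

**Lemma 4.** *If $C_0\ell_S^\alpha<1$, then the $\theta_i^\alpha$, $i\in S$, belong to the domain of $\Lambda$, and*
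$$\pi_S^\alpha\le(1+C_0\ell_S^\alpha)\bigotimes_{i\in S}\nu_{\theta_i^\alpha}.$$

*Proof.* We omit $\alpha$ and argue by induction on $|S|$. Let $Y\sim\pi_S$, with covariance matrix $\Sigma$. Put $U(y)=W_S(y)+\sum_{i\in S}\theta_iy_i$ and $g_i(t)=e^{\theta_it}f(t)$. The density of $Y$ is log-concave and proportional to $e^{-U}\prod_{i\in S}g_i$. By Lemma 2,
$$\mathbb E\nabla U(Y)=0,\qquad\mathbb E\langle\nabla U(Y),Y\rangle=\ell_S.\tag{14}$$

*Step 1: the gradient is small in the metric of $\Sigma$.* Let $Y'$ be an independent copy of $Y$, and let
$$B=U(Y')-U(Y)-\langle\nabla U(Y),Y'-Y\rangle\ge0.$$
By (14), $\mathbb EB=\ell_S$ and
$$-\langle\nabla U(Y),Y'-\mathbb EY\rangle=B-\mathbb E[B|Y]-\mathbb E[B|Y']+\mathbb EB.$$
The left side thus has expected absolute value at most $4\ell_S$. Given $Y$, it is a centered log-concave variable with standard deviation $\|\Sigma^{1/2}\nabla U(Y)\|$. By (F2),
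$$\mathbb E\|\Sigma^{1/2}\nabla U(Y)\|\le16\ell_S.\tag{15}$$

*Step 2: no coordinate is nearly determined by the others.* Fix $j\in S$ and put $S'=S\setminus\{j\}$. Let $s^2=1/(\Sigma^{-1})_{jj}$, the residual variance in the linear regression of $Y_j$ on $Y_{S'}$. By (15), $\mathbb E|\partial_jU(Y)|\le16\ell_S/s$.

The expected conditional variance of $Y_j$ given $Y_{S'}$ is at most $s^2$. By (F2) and Jensen's inequality, the supremum of the conditional density has expectation at least $1/(\sqrt{12}\,s)$. Applying Lemma 3 to this density and averaging gives
$$\frac1{\sqrt{12}\,s}\le\frac{\|g_j\|_\infty}{\int g_j}+\frac{16\ell_S}s.$$
Since $1/\sqrt{12}-16\ell_S\ge1/4$, the function $g_j$ is integrable. So $\theta_j$ lies in the domain of $\Lambda$, and (F2) gives $s\ge\sigma(\theta_j)/4$. This holds for every $j\in S$.

*Step 3: the covariance is bounded below.* Rescale the coordinates so that every factor of $\nu=\bigotimes_{i\in S}\nu_{\theta_i}$ has variance one. This does not affect (14) or (15). If $|S|=1$, Step 2 gives $\Sigma^{-1}\le16$.

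Otherwise, the induction hypothesis gives $\pi_{S'}\le2\nu_{S'}$ and $\pi_j\le2\nu_{\theta_j}$. Hence $\operatorname{Var}Y_j\le2$. By (F2), the projection of $Y_{S'}$ on any unit vector has density at most $2$, so the covariance $\Sigma'$ of $Y_{S'}$ satisfies $\Sigma'\succeq I/48$. The vector $b$ of regression coefficients obeys $b^\top\Sigma'b\le2$, so $\|b\|^2\le96$. The block inversion formula
$$\Sigma^{-1}=\begin{pmatrix}\Sigma'^{-1}&0\\0&0\end{pmatrix}+\frac1{s^2}\begin{pmatrix}-b\\1\end{pmatrix}\begin{pmatrix}-b\\1\end{pmatrix}^{\!\top}$$
gives $\|\Sigma^{-1}\|\le48+16\cdot97=1600$. In both cases, (15) yields
$$\mathbb E\|\nabla U(Y)\|\le640\,\ell_S.$$

*Step 4: conclusion.* Let $h=d\pi_S/d\nu$, which is proportional to $e^{-U}$. By (F4),
$$\tfrac12\|\pi_S-\nu\|_{VT}\le\inf_a\int|h-a|\,d\nu\le6\sqrt2\;\mathbb E\|\nabla U(Y)\|\le5431\,\ell_S.$$
Convexity and (14) give, for all $y$,
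$$U(y)\ge\mathbb E[U(Y)+\langle\nabla U(Y),y-Y\rangle]=\mathbb EU(Y)-\ell_S.$$
So $h^*=\sup h$ is finite, and $\mathbb E[1-h(Y)/h^*]\le\mathbb E\log(h^*/h(Y))\le\ell_S$. The function $1-h/h^*$ takes values in $[0,1]$. Therefore
$$1-\frac1{h^*}=\int\Big(1-\frac h{h^*}\Big)d\nu\le\ell_S+\tfrac12\|\pi_S-\nu\|_{VT}\le\tfrac12C_0\ell_S.$$
Since $C_0\ell_S<1$, this gives $h^*\le1+C_0\ell_S$. ∎

**Lemma 5 (Effective dimension).** *We have $\limsup_{\alpha\to0}\sum_i\ell_i^\alpha\le24D$.*

*Proof.* By Lemma 2, we need only treat the second term of (2), under Assumptions 1–4. Fix $r$, and put
$$a=\frac{\bar\sigma^2\delta_r^2}n,\qquad\kappa=\frac{6a}{\eta^2-\eta_0^2}.$$
By (F2), $c_Z\ge1/2$. If $a=0$, then $\operatorname{rank}A\le r$. If $\kappa>1/2$, then $\operatorname{rank}A\le2\kappa n$. In both cases Lemma 2 suffices, so assume $0<\kappa\le1/2$. Write $\nu=\nu_Z^{\otimes n}$, and let $F$ be its density.

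*Step 1: reduction to a ratio of probabilities.* Let $\mathcal C'=\frac14\bar z+\frac34\mathcal C$, and define
$$\psi(s)=\log\int\exp\Big(-s\,G\big(\bar z^\alpha+(z-\bar z^\alpha)/s\big)\Big)\,d\nu(z),\qquad s>0.$$
The exponent is jointly concave in $(s,z)$, so $\psi$ is concave by (F1). Thus
$$\sum_i\ell_i^\alpha-\mathbb E_{\pi^\alpha}G=\psi'(1)\le4\big(\psi(1)-\psi(3/4)\big).$$
Assumption 4 gives $\nu(\mathcal C)>0$. As $\alpha\to0$, dominated convergence gives $\mathbb E_{\pi^\alpha}G\to0$ and $\psi(1)\to\log\nu(\mathcal C)$. Also $\psi(3/4)\ge\log\nu(\frac14\bar z^\alpha+\frac34\mathcal C)$, which tends to $\log\nu(\mathcal C')$. Hence
$$\limsup_{\alpha\to0}\sum_i\ell_i^\alpha\le4\log\frac{\nu(\mathcal C)}{\nu(\mathcal C')}.\tag{16}$$

*Step 2: a slice of small codimension.* Let $z'=(1-\kappa)\bar z+\kappa z^0$, and let $\nu'=\bigotimes_i\nu_{\theta_i'}$ be the tilt with mean $z'$. Put $R=A(2z'-\bar z)-y^{obs}$. By convexity,
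$$\|R\|^2\le(1-2\kappa)\eta^2+2\kappa\eta_0^2=\eta^2-12a.$$
Let $P$ attain $\delta_r$, and let $\mathbb H_1$ be spanned by $R$ and the range of $P$. Choose a subspace $E\subset\mathbb R^n$ of dimension $d=\min(n,r+2)$ containing $\theta'$ and $A^*\mathbb H_1$. Let $\Pi$ be the orthogonal projection on $E$. Define
$$N(z)=\|(I-P)A(z-z')\|^2,\qquad\mathcal B=\{z\in z'+E^\perp:N(z)\le3a\}.$$
For $z\in\mathcal B$, the vector $A(z-z')$ is orthogonal to $\mathbb H_1$, so
$$\|A(2z-\bar z)-y^{obs}\|^2=\|R\|^2+4N(z)\le\eta^2.$$
Thus $2\mathcal B-\bar z\subset\mathcal C$, which implies
$$\tfrac12\mathcal C+\tfrac12\mathcal B\subset\mathcal C'.\tag{17}$$

*Step 3: the mass of $\mathcal B$.* Let $p$ and $p'$ be the densities of $\Pi Z$ under $\nu$ and $\nu'$, defined by integration on the fibers $x+E^\perp$. Define $\tilde p$ like $p'$, with the extra factor $e^{-dN/a}$ in the integrand. All three functions are log-concave.

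By independence and Assumption 3, $\mathbb E_{\nu'}N\le a$. Put $x'=\Pi z'$. Applying Jensen's inequality twice, and then Lemma 1 with $W=0$, we get
$$\log\tilde p(x')\ge\mathbb E_{\nu'}\log\tilde p(\Pi Z)\ge\mathbb E_{\nu'}\log p'(\Pi Z)-d\ge\log p'(x')-2d.$$
So the conditional law of $\nu'$ on $x'+E^\perp$ gives $\mathcal B$ mass at least $e^{-2d}-e^{-3d}\ge\frac12e^{-2d}$. Since $\theta'\in E$, this is also the conditional law of $\nu$. Therefore
$$\int_{\mathcal B}F\ge\tfrac12e^{-2d}p(x').\tag{18}$$

*Step 4: comparison of the two probabilities.* Let $p_{\mathcal C}(x)$ be the integral of $F\mathbf 1_{\mathcal C}$ on $x+E^\perp$, and define $p_{\mathcal C'}$ likewise. By (17) and the Prékopa–Leindler inequality on the fibers,
$$p_{\mathcal C'}\Big(\frac{x+x'}2\Big)\ge\Big(p_{\mathcal C}(x)\int_{\mathcal B}F\Big)^{1/2}.$$
Integrate over $x\in E$. Since $\sqrt{p_{\mathcal C}}\ge p_{\mathcal C}/\sqrt p$ and $p^{-1/2}$ is convex,
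$$\nu(\mathcal C')\ge2^{-d}\Big(\int_{\mathcal B}F\Big)^{1/2}\nu(\mathcal C)\,p(\Pi\bar z)^{-1/2}.$$
With (18) and the log-concavity of $p$, this gives
$$\log\frac{\nu(\mathcal C)}{\nu(\mathcal C')}\le3d+\frac12\log\frac{p(\Pi\bar z)}{p(x')}\le3d+\frac\kappa2\log\frac{p(\Pi\bar z)}{p(\Pi z^0)}.\tag{19}$$

By (F5), $p\le2^{n/2}\|f\|_\infty^d$. Let $\nu^0$ be the tilt with mean $z^0$. It satisfies $H(\nu^0|\nu)\le nM$, and under $\nu^0$ the entropy of $\Pi Z$ is at most $\frac d2\log(2\pi e\bar\sigma^2)$. Relative entropy decreases under projection, so
$$\log p(\Pi z^0)\ge\mathbb E_{\nu^0}\log p(\Pi Z)\ge-\tfrac d2\log(2\pi e\bar\sigma^2)-nM.$$
Since $\sqrt{2\pi e}\,\bar\sigma\|f\|_\infty\ge1$ and $\sqrt{4\pi e}\le6$, the last logarithm in (19) is at most $n(M+c_Z)$. By (16),
$$\limsup_{\alpha\to0}\sum_i\ell_i^\alpha\le12(r+2)+\frac{12(M+c_Z)\bar\sigma^2\delta_r^2}{\eta^2-\eta_0^2}.\qquad∎$$

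**Lemma 6.** *In the setting of the proof of Theorem 3, $|\tau_i'|\le2$ and $0<\tau_i(t)\le2\min(t,1-t)$. Moreover, $\mathbb E_\pi\lambda^{-3/2}$ is bounded in terms of $\gamma$, $M$ and $\|f\|_\infty$.*

*Proof.* Write $\hat f_i=e^{-V}$, so that $\tau_i'=\tau_iV'-(t-\hat z_i)$. If $V'(t)>0$, convexity gives
$$\tau_i(t)\le\int_t^1e^{-V'(t)(s-t)}ds\le1/V'(t).$$
The case $V'(t)<0$ is symmetric, using $\tau_i(t)\hat f_i(t)=\int_0^t(\hat z_i-s)\hat f_i(s)\,ds$. Thus $|\tau_i'|\le2$. By log-concavity, $\hat f_i(s)/\hat f_i(t)$ is bounded for $1/2\le t\le s<1$. So $\tau_i$ tends to $0$ at $1$, and likewise at $0$. This proves the upper bound on $\tau_i$.

Let $\zeta$ have density $\hat f_i$ and distribution function $F_i$. Then
$$\tau_i(t)\hat f_i(t)=F_i(t)(1-F_i(t))\big(\mathbb E[\zeta\mid\zeta>t]-\mathbb E[\zeta\mid\zeta\le t]\big).$$
The last factor is at least $1/(2\|\hat f_i\|_\infty)$. By (F2), $\tau_i\ge\hat\sigma_i^2F_i(1-F_i)/2>0$. For $0<s\le1$, let $E_i=\{\min(F_i,1-F_i)\le s/2\}$. This set has $\hat f_i$-mass $s$, and $\tau_i\ge\hat\sigma_i^2s/8$ outside it.

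Next, $\Lambda^*(\hat z_i)=H(\nu_{\hat\theta_i}|\nu_Z)\ge-\log(\sqrt{2\pi e}\,\hat\sigma_i\|f\|_\infty)$. By Markov's inequality, all but at most $\beta n$ indices satisfy
$$\hat\sigma_i\ge\sigma_*:=\frac{e^{-M/\beta}}{\sqrt{2\pi e}\,\|f\|_\infty}.$$
By (11) and the Paley–Zygmund inequality, every unit vector $u\in(\ker A)^\perp$ has at least $4\beta n$ coordinates with $u_i^2\ge4\beta/n$. Suppose that $z_i\in E_i$ for fewer than $2\beta n$ indices. Then at least $\beta n$ of these coordinates have $\tau_i(z_i)\ge\sigma_*^2s/8$, and so
$$\lambda(z)\ge\beta^2\sigma_*^2s/2.\tag{20}$$

It remains to bound the probability of the opposite event. Standardize the coordinates under $\nu^\star$. Their densities are then at most $1$, and $\mathcal C$ becomes a linear subspace of codimension $k$. The integral of the joint density on this subspace is the value at $0$ of a centered log-concave density on $\mathbb R^k$ with identity covariance. By Jensen's inequality and the Gaussian entropy bound, it is at least $(2\pi e)^{-k/2}$. Hence (F5) gives, for every set $I$ with $|I|\ge2\beta n$,
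$$\pi(Z_i\in E_i\text{ for all }i\in I)\le(2\pi e)^{k/2}2^{n/2}s^{|I|-k}.$$
Sum over the at most $2^n$ such sets, and use $k\le\beta n$ and (20). This yields
$$\pi\big(\lambda<\beta^2\sigma_*^2s/2\big)\le(12s^\beta)^n.$$
Put $\lambda_*=12^{-1/\beta}\beta^2\sigma_*^2/2$. For $t\le1$ we obtain $\pi(\lambda<t\lambda_*)\le t^{\beta n}\le t^2$. Therefore $\mathbb E_\pi\lambda^{-3/2}\le4\lambda_*^{-3/2}$. ∎
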